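# The Price of Post Hoc Repair in Distributional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional probabilities that are fitted one event at a time need not respect set inclusion, and need not come from any distribution. This paper asks by what factor the mean squared error of the worst event must grow when such a fit is repaired afterwards. For inclusion consistency we find this price exactly, for every finite family of events. On a chain of $m$ events it is $\log m+O(1)$ and isotonic regression is optimal up to an additive constant, while clipping and rearrangement both cost $m$. On a $u$-dimensional grid of orthants it has order $\log^u m$, with an explicit constant. Requiring a genuine distribution function produces a transition in the response dimension: the price is polylogarithmic in dimension two and $m^{2/3+o(1)}$ in dimension three. As an application, we obtain inclusion-consistent ReLU network estimators with uniform rates over infinite set families.

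## 1 Introduction

A standard way to estimate a conditional distribution is to run one binary regression per event (Foresi and Peracchi, 1995). Given observations $\{(x_i,y_i)\}_{i=1}^n$ in $[0,1]^d\times\mathcal Y$ and a family $\Lambda$ of measurable sets, the targets are
$$F_A^*(x)=\mathbb P(Y\in A\mid X=x),\qquad A\in\Lambda .$$

Ren et al. (2026) analyze two estimators in this setting. Their *preliminary estimator* fits each event separately. It is accurate uniformly over events, but it may give a set more probability than a superset. Their *constrained estimator* respects the directed acyclic graph (DAG) of inclusions. Its guarantee concerns only the average event, and deteriorates with the average number of ancestors in the DAG. Their experiments also include a third method, which clips the preliminary fit along the DAG. On their real data, clipping increases the error.

This leaves a natural question. Is clipping a poor repair, or must every repair damage the uniform guarantee? We define the *price* of a repair as the largest factor by which it can multiply the worst event's mean squared error (MSE). We study the smallest possible price under two requirements. An *inclusion-consistent* output respects inclusions. A *valid* output agrees with some probability measure.

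### 1.1 Summary of results

**General theory.** Theorem 1 expresses the optimal price of inclusion consistency as a convex program and gives a repair that attains it. For a class of families that includes all orthant families and realizes every inclusion DAG, the price is within a factor of two of the fractional hub labeling number of the DAG (Corollary 1).

**Chains and grids.** For the $m=k^u$ lower orthants of a grid in $\mathbb R^u$, Theorems 2–4 give the following optimal prices. The constant $J_3$ is an explicit integral.

| Response dimension | Inclusion-consistent repair | Valid repair |
|---|---|---|
| $u=1$ | $\log k+O(1)$ | $\log k+O(1)$ |
| $u=2$ | $(4/\pi^2+o(1))\log^2k$ | between orders $\log^2k$ and $\log^3k$ |
| $u=3$ | $(1/J_3+o(1))\log^3k$ | $k^2$, up to logarithms |

More generally, valid repair costs $m^{2/3}$, up to logarithms, whenever $3$ divides $u$.

**Consequences for the preliminary estimator.** In dimension three, a least squares fit with uniform error $O(\log n/n)$ can have constant error after valid repair, whichever repair is used (Theorem 5). In contrast, inclusion consistency for orthants of any fixed dimension, and validity in dimension two, cost the ReLU estimator only logarithmic factors (Corollary 2).

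### 1.2 Related work

**Correcting a non-monotone estimate.** Rearrangement and isotonic projection do not increase $L^p$ or supremum errors taken over the thresholds (Chernozhukov et al., 2009; Westling et al., 2020). These results control the error summed over events, or maximized over events separately at each $x$. Converting either to the worst event's MSE loses a factor $m$. Accordingly, Madrid Padilla et al. (2025) bound the integrated error of a rearranged estimator, but state their worst-threshold bound for the uncorrected one. Abowd et al. (2021) show that nonnegativity forces a loss of per-query accuracy under differential privacy. We know of no earlier determination of the prices studied here.

**Max–min estimators and hub labels.** Our inclusion-consistent repair is a weighted version of the max–min formula for isotonic regression (Robertson et al., 1988) and of its block variants (Fokianos et al., 2020; Deng and Zhang, 2020). Hub labels are due to Cohen et al. (2003). Bhattacharyya et al. (2012) use the related transitive-closure spanners to bound the number of lookups made by the local monotonicity filters of Saks and Seshadhri (2010). Our repairs may read their entire input, and it is the loss that forces locality. The lower bound in Theorem 2 adapts the dual solution of Berman et al. (2014) for spanners of grids, in which the integral $J_u$ also appears.

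**Three-way tables.** Compatible two-way margins need not have a joint law (Vorob'ev, 1962). Three-way tables with prescribed margins can even encode arbitrary linear programs (De Loera and Onn, 2006). These facts motivate our lower bounds for valid repair. The additional difficulty is to build an inconsistency that no single event can detect.

### 1.3 Notation

Write $[k]=\{1,\dots,k\}$ and $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. Logarithms are natural, and constants in $\lesssim$ and $\asymp$ depend only on $u$. For $w\in[0,\infty)^m$, let $|e|_w^2=\sum_l w(l)e_l^2$. We use $0/0=0$ and $c/0=\infty$ for $c>0$.

For distinct sets $\Lambda=\{A_1,\dots,A_m\}$ with inclusion DAG $G$, write $i\preceq j$ if $A_i\subseteq A_j$, and let $[i,j]=\{l:i\preceq l\preceq j\}$. Define
$$\mathcal M=\{(\mu(A_j))_{j\le m}:\mu\text{ a probability measure}\},\qquad \mathcal O=\{\theta\in[0,1]^m:\theta_i\le\theta_j\text{ if }i\preceq j\}.$$
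Thus $\mathcal M$ is a polytope contained in $\mathcal O$. Finally, $A(t)=\{y\in\mathbb R^u:y\le t\}$ and $\Lambda_{k,u}=\{A(t):t\in[k]^u\}$. Vectors indexed by $\Lambda_{k,u}$ are called tables, and equal zero when an index is zero.

### 1.4 Outline

Section 2 defines the price and the repairs. Section 3 states the results, and Section 4 lists what remains open. Appendices A–C contain the proofs, and Appendix D treats several representative DAGs.

## 2 Methodology

A *repair* is a map $T:\mathbb R^m\to\mathcal O$, applied to the fitted vector $\widehat F(x)$ at each $x$. It is *valid* if it takes values in $\mathcal M$. Its price $\rho(T)$ is the smallest $\rho$ such that
$$\max_j\|T_j(\widehat F)-F^*_{A_j}\|_n^2\le\rho\,\max_j\|\widehat F_{A_j}-F^*_{A_j}\|_n^2\tag{1}$$
for every design, every fit and every conditional law. Let $\rho_{\rm inc}(\Lambda)\le\rho_{\rm val}(\Lambda)$ be the infima of $\rho(T)$ over all repairs and over valid repairs.

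For one fixed design, a joint minimum-distance correction achieves the factor $4$ by the triangle inequality. That gives no guarantee on a subgroup or under another covariate law. If (1) is required for all designs at once, nothing is lost by working pointwise. Indeed, apply any such procedure to a fit whose range is $\mathbb R^m$ and choose one preimage of each vector. This defines a repair satisfying (1).

**Standard repairs:** For an input $v\in\mathbb R^m$, *clipping* returns $\max_{i\preceq j}v_i$. On a chain, *rearrangement* sorts $v$, and *isotonic repair* projects it onto the nondecreasing vectors. All outputs are truncated to $[0,1]$.

**Max–min repair:** A *separator* for $i\preceq j$ is an affine function $s(v)=s_0+\sum_l s_lv_l$ with $\theta_i\le s(\theta)\le\theta_j$ on $\mathcal M$. Any weighted average over $[i,j]$ is one. Given separators $s^{ij}$, set
$$T_j(v)=\max_{i\preceq j}\ \min_{l\succeq j}\ s^{il}(v),\quad\text{truncated to }[0,1].\tag{2}$$
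As $j$ increases, the maximum gains terms and the minimum loses terms, so $T(v)\in\mathcal O$. On a chain, unweighted averages give the isotonic repair.

**Bisection repair for $\Lambda_{k,2}$:** For an integer interval $I=(a,b]$, let $P_I$ be the isotonic repair of $v_I=v(b,\cdot)-v(a,\cdot)$. Start with $G_{(0,k]}=P_{(0,k]}$, and recursively split each interval $I$ into halves $I',I''$.

At each split, join $(0,0)$ and the points $(P_{I'}(t),P_{I''}(t))$, $t=1,\dots,k$, by segments, and continue in direction $(1,1)$. Let $\gamma(c)$ be the point of this monotone curve whose coordinates sum to $c$. Set
$$(G_{I'}(t),G_{I''}(t))=\gamma(G_I(t)),\qquad\text{and finally}\qquad T_{(s,t)}(v)=\sum_{s'\le s}G_{\{s'\}}(t).$$
Each $G_I$ is nonnegative and nondecreasing, and the total mass is at most one. Hence the repair is valid. It takes $O(m)$ operations.

**Block repair for $\Lambda_{k,u}$:** Cut each axis into at most $\kappa=\lceil k^{1/3}\rceil$ intervals of length at most $h=\lceil k^{2/3}\rceil$. For a block $Q=\prod_l(a_l,b_l]$ and $t\in Q$, let $v^Q(t)$ be the mass that $v$ assigns to $\prod_l(a_l,t_l]$ by inclusion–exclusion. For $J\subseteq[u]$, let $Q_J=\{t\in Q:t_l=b_l\text{ for }l\notin J\}$. Project $v^Q$ onto the cumulative tables of nonnegative measures on $Q$, in the norm
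$$|e|_Q^2=\sum_{J\subseteq[u]}h^{-|J|}\sum_{t\in Q_J}e(t)^2 .$$
Add the resulting measures, and normalize if their total mass exceeds one. Any missing mass is placed above the grid.

## 3 Theory

### 3.1 General theory for inclusion-consistent repair

We first show that no repair, however irregular, improves on the best max–min repair.

**Theorem 1.** *For every finite family, $\rho_{\rm inc}(\Lambda)$ is the minimum of $\max_j\|w_j\|_1$ over weights $w_1,\dots,w_m\in[0,\infty)^m$ and separators $s^{ij}$ such that*
$$\sum_{l=1}^m\frac{(s^{ij}_l)^2}{w_i(l)}\le1\quad\text{and}\quad\sum_{l=1}^m\frac{(s^{ij}_l)^2}{w_j(l)}\le1\qquad\text{for all }i\preceq j.\tag{3}$$
*The repair (2) built from a minimizer attains this price.*

The program is convex and does not involve the data. The weight $w_j(l)$ measures how much error event $j$ may inherit from event $l$. Condition (3) asks nested events to share a separator that both can afford.

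Call $\Lambda$ *irredundant* if some point lies in none of its sets, and each $A_j$ has a point that lies only in the sets containing $A_j$. Finite families of orthants are irredundant. So is the family of ancestor sets of any DAG, where each node counts as its own ancestor. Define the *fractional hub labeling number*
$$\lambda(G)=\min\Big\{\max_j\|w_j\|_1:\ w_j\ge0,\ \sum_{l\in[i,j]}\min\{w_i(l),w_j(l)\}\ge1\text{ for all }i\preceq j\Big\}.$$

**Corollary 1.** *If $\Lambda$ is irredundant, the separators in Theorem 1 may be taken to be weighted averages over $[i,j]$. The price then depends only on $G$, and*
$$\lambda(G)/2\le\rho_{\rm inc}(\Lambda)\le\lambda(G).$$
*The upper bound holds for every finite family.*

### 3.2 Sharp prices for chains and grids

For threshold events we can solve the program asymptotically. Write $\Pi(t)=\prod_l t_l$ and
$$J_u=\int_{[0,1]^u}\frac{dt}{\Pi(t)+\Pi(1-t)} .$$
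Then $J_1=1$ and $J_2=\pi^2/4$. The arithmetic–geometric mean inequality gives $J_u\le\pi^u/2$.

**Theorem 2.** *(a) On the chain $\Lambda_{m,1}$,*
$$\log m-2\le\rho_{\rm inc}=\rho_{\rm val}\le\rho(\text{isotonic repair})\le\log m+2 .$$
*Clipping and rearrangement both have price exactly $m$.*

*(b) For fixed $u$ and $k\to\infty$, $\ \rho_{\rm inc}(\Lambda_{k,u})=(1/J_u+o(1))\log^uk$.*

Thus the price is unbounded even for a scalar response. Rearrangement and isotonic regression have the same classical contraction guarantees, yet their prices differ exponentially.

### 3.3 Theory for valid repair

For $u\ge2$, an inclusion-consistent table can still give negative mass to a rectangle. In the plane, removing this defect costs at most one more logarithm.

**Theorem 3.** *The bisection repair has price at most $4(2\lceil\log_2k\rceil+1)^2(\log k+2)$. Hence, for large $k$,*
$$\log^2k\lesssim\rho_{\rm val}(\Lambda_{k,2})\lesssim\log^3k .$$

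The next result shows that no comparable construction exists in higher dimensions.

**Theorem 4.** *Let $u\ge3$ and $r=\lfloor u/3\rfloor$. For large $k$,*
$$\frac{k^{2r}}{\log^{8r}k}\lesssim\rho_{\rm val}(\Lambda_{k,u})\le\rho(\text{block repair})\lesssim k^{2u/3}.$$
*In particular, $\rho_{\rm val}=m^{2/3+o(1)}$ whenever $3$ divides $u$.*

The lower bound uses a table that violates one linear inequality satisfied by all distributions. For each event in that inequality, we exhibit a true distribution that is close to the table as measured by that event's weights. The repair can then move no event far enough to restore the inequality.

The price is a worst case over fits. The next result shows that the obstruction also affects the preliminary estimator
$$\widehat F_A^{\rm pre}\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\big(\mathbf 1\{y_i\in A\}-f(x_i)\big)^2 .$$

**Theorem 5.** *Let $N=\lfloor n/(1000\log n)\rfloor$ and $\Lambda=\Lambda_{N+1,3}$. Split $[0,1]$ into $N$ equal cells, and let $\mathcal F$ consist of the nonincreasing $\{0,\frac12,1\}$-valued functions that are constant on cells. For every valid repair $T$, there is a law of $(X,Y)$ with $X$ uniform such that*
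$$\max_{A\in\Lambda}\|\widehat F^{\rm pre}_A-F_A^*\|_n^2\le\frac1{18N}\qquad\text{and}\qquad\max_{A\in\Lambda}\|T_A(\widehat F^{\rm pre})-F_A^*\|_n^2\ge\frac1{288}$$
*with probability $1-o(1)$, uniformly in $T$.*

### 3.4 ReLU neural networks theory for the repaired estimator

Logarithmic prices allow us to repair infinite families. Suppose that $\mathcal F$ contains the constants $0$ and $1$. Choose the minimizer as a function of the indicator vector, using these constants when that vector is constant. Put $R_n=\sup_{A\in\Lambda}\|\widehat F_A^{\rm pre}-F_A^*\|_n^2$.

**Corollary 2.** *For $n\ge2$, there is an inclusion-consistent estimator with $\sup_{A\in\Lambda}\|\widetilde F_A-F_A^*\|_n^2\lesssim R_n\log^cn$ in each of the following cases.*

1. *$\Lambda$ is totally ordered, and $c=1$.*
2. *$\Lambda$ consists of all lower orthants of $\mathbb R^u$, and $c=u$.*
3. *$\Lambda$ consists of all lower orthants of $\mathbb R^2$, and $c=3$. In this case $t\mapsto\widetilde F_{A(t)}(x)$ is a distribution function for every $x$.*

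Suppose that each $F_A^*$ lies in a hierarchical composition class $\mathcal H(l_A,\mathcal P_A)$ of Kohler and Langer (2021), with constants uniform in $A$. For the families above and a suitable bounded dense ReLU class, Ren et al. (2026, Corollaries 3 and 4) prove
$$R_n=O_{\mathbb P}(\phi_n\log^4n),\qquad\phi_n=\sup_A\max_{(p,d_0)\in\mathcal P_A}n^{-2p/(2p+d_0)} .$$
The repaired estimator therefore has uniform rate $\phi_n\log^{4+c}n$ over the entire family. By comparison, their bound for the constrained estimator on a chain of $m$ sets concerns the average event and carries a factor of order $m$.

## 4 Conclusion

Post hoc repair cannot in general preserve uniform accuracy. For inclusion consistency we found the loss exactly, and it is polylogarithmic for threshold events. For validity the loss is polylogarithmic in two dimensions and polynomial from three dimensions on.

Two gaps remain: one logarithm in Theorem 3, and the exponent in Theorem 4 when $3$ does not divide $u$. Our lower bounds concern post-processing. They do not restrict estimators that fit a distribution directly, and smoothness in the response may lower the price.

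## A Proofs for the General Theory

### A.1 An auxiliary result

**Lemma 1.** *A repair has price at most $\rho<\infty$ if and only if there are weights $w_j\ge0$ with $\|w_j\|_1\le\rho$ and*
$$|T_j(v)-\theta_j|\le|v-\theta|_{w_j}\qquad\text{for all }j,\ v\in\mathbb R^m,\ \theta\in\mathcal M.\tag{4}$$

*Proof.* Squaring and averaging (4) gives (1). Conversely, fix $j$ and let $\mathcal C$ be the convex hull of the vectors
$$\big((T_j(v)-\theta_j)^2-\rho(v_l-\theta_l)^2\big)_{l\le m},\qquad v\in\mathbb R^m,\ \theta\in\mathcal M.$$
If $\mathcal C$ met the open positive orthant, then so would a convex combination with rational coefficients. That combination would give a design violating (1). By separation, some probability vector $\pi$ therefore satisfies $\langle\pi,c\rangle\le0$ on $\mathcal C$. Take $w_j=\rho\pi$. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Assume (3). For $i\preceq j$, Cauchy–Schwarz gives
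$$s^{ij}(v)\le s^{ij}(\theta)+|v-\theta|_{w_j}\le\theta_j+|v-\theta|_{w_j}.$$
Likewise $s^{jl}(v)\ge\theta_j-|v-\theta|_{w_j}$ for $l\succeq j$. Before truncation, (2) lies between $\min_l s^{jl}(v)$ and $\max_i s^{ij}(v)$. Hence (4) holds.

*Lower bound.* Let $T$ satisfy (4), and fix $i\preceq j$. For every $v$,
$$\max_{\theta\in\mathcal M}\{\theta_i-|v-\theta|_{w_i}\}\le T_i(v)\le T_j(v)\le\min_{\theta\in\mathcal M}\{\theta_j+|v-\theta|_{w_j}\}.$$
Since $\mathcal M$ is convex, the left side is a finite concave function of $v$, and the right side is a finite convex function. Some affine function $s$ therefore lies between them. Taking $v\in\mathcal M$ shows that $s$ is a separator.

Taking $v=\theta+\tau e$ with $\tau\to\infty$ shows that $|\sum_l s_le_l|\le\min\{|e|_{w_i},|e|_{w_j}\}$ for all $e$. This is (3).

Finally, the choice $w_j\equiv1$, $s^{ij}(v)=v_i$ is feasible, and the feasible points of value at most $m$ form a compact set. So the minimum is attained. ∎

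### A.3 Proof of Corollary 1

Let $s$ be a separator for $i\preceq j$, and evaluate it at point masses. The point outside all sets gives $s_0=0$. For $l\not\preceq j$, the distinguished point of $A_l$ gives $\sum_{l'\succeq l}s_{l'}=0$. These indices $l$ form an upper set, so downward induction gives $s_l=0$ for all of them.

The distinguished point of $A_i$ now gives $\sum_{l\in[i,j]}s_l=1$. The probability vector $p$ on $[i,j]$ proportional to $|s_l|$ has $p_l\le|s_l|$, so it also satisfies (3).

Put $c_l=\min\{w_i(l),w_j(l)\}$ on $[i,j]$. If $\sum c_l\ge1$, then $p\propto c$ satisfies (3). Conversely, (3) gives $\sum p_l^2/c_l\le2$, and Cauchy–Schwarz then gives $\sum c_l\ge1/2$. ∎

### A.4 Proof of Theorem 2

**Standard repairs.** On a chain, $\mathcal M=\mathcal O$. Since $\sum_{z=0}^{L-1}(2z+1)=L^2$, unweighted averages satisfy (3) with $w_j(l)=1/(2|l-j|+1)$. Moreover,
$$\|w_j\|_1\le1+2\sum_{z=1}^{\lfloor m/2\rfloor}\frac1{2z+1}\le1+\log(m+1)\le\log m+2 .$$
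Clipping and rearrangement have error at most $\|v-\theta\|_\infty$, so their prices are at most $m$. For equality, take $\theta=0$ and let $v$ run through the $m$ unit vectors. Every input MSE is $1/m$, while the last output is always $1$.

**Lower bounds.** Take a solution of value $\rho$ whose separators are probability vectors, as in Corollary 1. For any $\alpha_l\in[0,1]$, apply Cauchy–Schwarz and (3) to $1=\sum p_l\alpha_l+\sum p_l(1-\alpha_l)$. This gives
$$\sum_{l\in[i,j]}\big\{\alpha_l^2w_i(l)+(1-\alpha_l)^2w_j(l)\big\}\ge\tfrac12.\tag{5}$$

Let $L=j-i+1$ be the vector of side lengths, with operations taken coordinatewise. Choose $\alpha_l=\alpha((l-i+\frac12)/L)$, where
$$\alpha(t)=\frac{\Pi(t)}{\Pi(t)+\Pi(1-t)}=1-\alpha(1-t).$$
Divide (5) by $\Pi(L)$ and sum over all boxes whose sides are at least $M\ge2$. The coefficient of $w_j(l)$ is at most $\Gamma(|l-j|)$ if $l\ne j$, and at most $2\Gamma(0)$ if $l=j$, where
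$$\Gamma(z)=\sum_{L:\ \max(M,z+1)\le L\le k}\frac{\alpha((z+\frac12)/L)^2}{\Pi(L)} .$$
Consequently,
$$\rho\,\max\Big\{2\Gamma(0),\ \sup_z\Gamma(z)\Big\}\ge\frac12\Big(\sum_{a=M}^k\frac{k+1-a}{ka}\Big)^u.\tag{6}$$

For $u=1$, take $M=2$. Convexity gives $\sum_{L>z}L^{-3}\le\int_{z+1/2}^\infty x^{-3}dx$, so $\Gamma(z)\le\frac12$. Also $2\Gamma(0)\le\frac12\sum_{L\ge2}L^{-3}<\frac12$. The sum in (6) is at least $\log k-2$, which completes (a).

For general $u$, take $M=\lceil\log^uk\rceil$. The terms of $\Gamma(z)$ in which $L=z+1$ in some coordinate total at most $u(1+\log k)^{u-1}/M=o(1)$. Since $\alpha$ is increasing, every other term is at most the integral of $\alpha^2/\Pi$ over the box with corners $(z+\frac12)/L$ and $(z+\frac12)/(L-1)$. These boxes lie in $[0,1]^u$ and have disjoint interiors.

By the symmetry $t\mapsto1-t$, we have $\int\alpha^2/\Pi=J_u/2$. Thus $\Gamma(z)\le J_u/2+o(1)$ uniformly. For $z=0$ the boxes lie in $[0,1/M]^u$, so $\Gamma(0)=o(1)$. Now (6) gives the lower bound in (b).

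**Upper bound in (b).** For $0\le z\le L-1$, put $\varphi(z)=\Pi(z+\frac12)$ and $\psi(z)=\varphi(z)+\varphi(L-1-z)$. Then $S_L=\sum_z1/\psi(z)$ is a midpoint Riemann sum for $J_u$. Fix a small $\epsilon>0$. By Fatou's lemma, there is $M$ such that $S_L\ge J_u-\epsilon$ whenever all sides exceed $M$.

On such boxes use $p_z=1/(S_L\psi(z))$, for which symmetry gives $\sum p_z^2\varphi(z)=1/(2S_L)$. On other boxes use the uniform $p$, for which this sum is $2^{-u}$. Then (3) holds with
$$w_j(l)=\frac1{\varphi(z)}\Big\{\frac1{2(J_u-\epsilon)}+\mathbf 1\{\min z<M\}\Big\},\qquad z=|l-j|,$$
for $l$ comparable to $j$, and $w_j(l)=0$ otherwise. These weights sum to at most $\log^uk/(J_u-\epsilon)+O_M(\log^{u-1}k)$. Let $k\to\infty$ and then $\epsilon\to0$. ∎

## B Proofs for Valid Repair

In the upper bounds, $\delta^2$ denotes the largest input MSE. The vectors $v$ and $\theta$ are the fitted and true tables at a design point.

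### B.1 Proof of Theorem 3

Fix $t$. Put $e_I=P_I(t)-\theta_I(t)$ and $E(s)=T_{(s,t)}(v)-\theta(s,t)$. Each $\theta_I$ is nondecreasing with values in $[0,1]$, and each entry of $v_I-\theta_I$ has empirical norm at most $2\delta$. Theorem 2(a) gives $\|e_I\|_n\le2\delta\sqrt{\log k+2}$.

Suppose that $I=(a,b]$ splits into $I'=(a,c]$ and $I''=(c,b]$. Any two points of $\gamma$ are ordered coordinatewise. Hence, for some $\beta\in[0,1]$,
$$G_{I'}(t)-P_{I'}(t)=\beta\{G_I(t)-P_{I'}(t)-P_{I''}(t)\}.$$
Since $G_I(t)-\theta_I(t)=E(b)-E(a)$, this reads
$$E(c)=(1-\beta)E(a)+\beta E(b)+(1-\beta)e_{I'}-\beta e_{I''}.$$

We start from $E(0)=0$ and $E(k)=e_{(0,k]}$. By induction, $|E(s)|$ is bounded by a sum of at most $2\lceil\log_2k\rceil+1$ terms $|e_I|$, with intervals depending only on $s$. The triangle inequality gives the upper bound. The lower bound follows from Theorem 2(b). ∎

### B.2 Proof of the upper bound in Theorem 4

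Each entry of $v^Q-\theta^Q$ has empirical norm at most $2^u\delta$, and the weights in $|\cdot|_Q$ sum to at most $2^u$. Projection does not increase the distance to $\theta^Q$. After projection, the error at any point of $Q_J$ therefore has empirical norm at most $h^{|J|/2}2^{3u/2}\delta$.

If $A(t)$ meets $Q$, the intersection is a local orthant with corner in $Q_J$, where $J=\{l:a_l<t_l\le b_l\}$. Each $J$ arises from at most $\kappa^{u-|J|}$ blocks. So the error at $t$ has empirical norm at most
$$2^{3u/2}\delta\sum_J\kappa^{u-|J|}h^{|J|/2}=2^{3u/2}(\kappa+\sqrt h)^u\delta\lesssim k^{u/3}\delta .$$
Normalization changes each entry by at most the error at $(k,\dots,k)$, so it at most doubles this bound. ∎

### B.3 Auxiliary results for the lower bound

The first lemma builds a sequence of signed three-way tables. Their margins cancel in succession, while their masses double every two steps.

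**Lemma 2.** *There are sets $V_0,V_1,\dots$ of at most six elements, functions $g_{ij}$ on $V_i\times V_j$ for $j-i\in\{1,2\}$, and signed measures $\nu_i$ on $V_i\times V_{i+1}$ and $\sigma_i$ on $V_i\times V_{i+1}\times V_{i+2}$, with these properties.*

1. *$|g_{ij}|\le4\cdot2^{-j/2}$, and $\sigma_i$ has total variation at most $8\cdot2^{i/2}$.*
2. *$f_i=g_{i,i+1}+g_{i+1,i+2}+g_{i,i+2}$ is nonnegative and vanishes on the support of $\sigma_i$.*
3. *The margins of $\sigma_i$ on $V_i\times V_{i+1}$, $V_{i+1}\times V_{i+2}$ and $V_i\times V_{i+2}$ are $\nu_i$, $-\nu_{i+1}$ and $0$.*
4. *The one-way margins of $\nu_i$ vanish, and $\int g_{i,i+1}\,d\nu_i=1$.*

*Proof.* Let $V_{2h}=\{0,\frac12,1\}\times\{0,1\}$ and $V_{2h+1}=\{0,1\}^2$. Write $(a,\alpha),(b,\beta),(a',\alpha'),(b',\beta')$ for elements of $V_{2h},\dots,V_{2h+3}$, and put $\bar a=(a'+\alpha')/2$. Define
$$\begin{aligned}g_{2h,2h+1}&=2^{-h}(ab+|\alpha-\beta|),&g_{2h,2h+2}&=2^{-h}|a-\bar a|,\\ g_{2h+1,2h+2}&=-2^{-h}b\bar a,&g_{2h+1,2h+3}&=2^{-h-1}(|b-b'|+b\beta').\end{aligned}$$
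Then
$$\begin{aligned}2^hf_{2h}&=b(a-\bar a)+|a-\bar a|+|\alpha-\beta|\ge0,\\ 2^{h+1}f_{2h+1}&=a'(b'-b)+|b'-b|+b(\beta'-\alpha')+|\beta'-\alpha'|\ge0 .\end{aligned}$$

For each $(b,\beta,a',\alpha')\in\{0,1\}^4$, give $\sigma_{2h}$ the mass $(-1)^{a'+b}2^{h-1}$ at $((\bar a,\beta),(b,\beta),(a',\alpha'))$. Give $\sigma_{2h+1}$ the opposite mass at $((b,\beta),(a',\alpha'),(b,\alpha'))$. Properties 1 and 2 follow.

Let $\nu_i$ be the margin of $\sigma_i$ on $V_i\times V_{i+1}$. The terms with $\bar a=\frac12$ cancel, so $\nu_{2h}$ has mass $(-1)^{a+b}2^{h-1}$ at $((a,\beta),(b,\beta))$ for $a,b,\beta\in\{0,1\}$.

The second margin of $\sigma_{2h}$ is $-\nu_{2h+1}$ by construction. Summing over $\beta$ shows that the second margin of $\sigma_{2h+1}$ is $-\nu_{2h+2}$. Each margin claimed to vanish involves a sum of the sign over $b$ or over $a'$.

Finally, $\int g_{01}\,d\nu_0=1$ directly. The identities $\int f_i\,d\sigma_i=0$ carry this value to every $i$. ∎

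The second lemma uses a standard averaging argument for digital nets (Niederreiter, 1992). For $P\subseteq[M]^r$, let $\operatorname{disc}(P)$ be the largest difference, over lower orthants, between the uniform laws on $P$ and on $[M]^r$.

**Lemma 3.** *Let $M=2^a$ and $N=M^r$, and let $p\le N$ be a power of two. There is a random set $P\subseteq[M]^r$ of size $p$ such that $\operatorname{disc}(P)\le2(a+1)^r/p$ always, and, for all $s\ne s'$,*
$$\mathbb P(s\in P)=p/N,\qquad\mathbb P(s'\in P\mid s\in P)\le2p/N .$$

*Proof.* Identify $[M]^r$ with $\mathbb F_2^{ar}$ through binary digits. Let $H$ be a uniformly random subspace of size $p$. A nonzero vector lies in $H$ with probability at most $p/N$, and in $H^\perp$ with probability at most $1/p$.

Each dyadic box $B$ is a coset of one of $(a+1)^r$ subspaces $W$. Expanding $\mathbf 1_B$ in characters shows that every coset $P$ of $H$ satisfies
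$$\Big|\frac{|P\cap B|}p-\frac{|B|}N\Big|\le Z_W:=\frac{|H^\perp\cap W^\perp|-1}{|W^\perp|},\qquad\mathbb EZ_W\le\frac1p .$$
An orthant is a disjoint union of dyadic boxes, at most one for each $W$. Condition $H$ on the event $\sum_WZ_W\le2(a+1)^r/p$, which has probability at least $\frac12$. Let $P$ be an independent uniform translate of $H$. Conditioning further on $s\in P$ does not change the law of $H$, and the claims follow. ∎

### B.4 Proof of the lower bound in Theorem 4

We give the proof for $u=3r$. If there are extra coordinates, fix them at $1$ in the measures constructed below, and let the function $f$ ignore them.

Write $[k]^u=\Omega^3$ with $\Omega=[k]^r$. Call the three factors *axes*, and index them modulo $3$. Let $T$ be a valid repair of price $\rho<\infty$, with weights $w_j$ from Lemma 1.

**Blocks and labels.** Put $M=2^a$, $N=M^r$, $L=4ra$ and $q=6(L+3)$, with $a$ maximal subject to $qM\le k$. With $\ell=\log k$, we have $L\asymp q\asymp\ell$ and $N\asymp(k/\ell)^r$.

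Cut $[qM]^r$ into $N$ blocks of side $q$. Assign a different residue modulo $q$ to each *label* $(i,\xi)$, where $0\le i\le L+2$ and $\xi\in V_i$. A point of a block carries that label, and has *level* $i$, if its coordinate sum has that residue.

Let $p_i=\min\{N,2^{1+\lfloor i/4\rfloor}\}\asymp2^{i/4}$. Draw independent sets $P_i$ of $p_i$ blocks from Lemma 3. For $i\ge L$, the set $P_i$ contains all blocks. A point of level $i$ is *active* if it lies on axis $i$ and in a block of $P_i$.

**An inequality satisfied by all measures.** Let $\omega(x)=4\cdot2^{-i/2}$ at active points of level $i$, and $\omega(x)=0$ elsewhere. Two points on different axes form an *edge* if both are active and their levels differ by at most two.

On an edge, let $g(x,x')$ be the value of $g_{ij}$ at their labels. On any other pair, let $g(x,x')=\omega(x)+\omega(x')$. In all cases $g(x,x')\ge-\min\{\omega(x),\omega(x')\}$. Define
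$$f(x_0,x_1,x_2)=g(x_0,x_1)+g(x_1,x_2)+g(x_0,x_2).$$
If all three pairs are edges, the levels are consecutive and $f$ is a value of some $f_i$. Otherwise, a non-edge compensates for the other two terms. Hence $f\ge0$.

Subtracting $\omega(x)+\omega(x')$ from each pair term gives an expansion
$$f=\sum_Bc_B\mathbf 1_{E_B}\mathbf 1_B .$$
Here $B$ ranges over boxes that fix a point on one or two axes. The event $E_B$ says that these points are active, and $c_B$ is deterministic. Level $i$ contributes $O(p_i^2q^{2r-2})$ nonzero terms, each of size $O(2^{-i/2})$. Therefore
$$\sum_B|c_B|\mathbf 1_{E_B}\lesssim\ell^{2r-1}.\tag{7}$$

**One input and many truths.** Replace $\sigma_L$ by the product of $\nu_L$ with a point mass in $V_{L+2}$, and set $\nu_{L+1}=0$. Property 3 of Lemma 2 still holds for $i\le L$, and now $\int f_L\,d\sigma_L=1$.

Fix $B$ and suppose that $E_B$ holds. If $B$ fixes a point of level $i$ and $p_i<N$, obtain $P_i^B$ by deleting that point's block from $P_i$. Otherwise let $P_i^B=P_i$. By Lemma 3, the sets $P_i^B$ are independent given $E_B$, and for every block $s$,
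$$|P_i^B|\ge p_i/2,\qquad\operatorname{disc}(P_i^B)\lesssim\ell^r/p_i,\qquad\mathbb P(s\in P_i^B\mid E_B)\le2p_i/N.\tag{8}$$

Let $\pi_{i,\xi}$ be the uniform law on the points of label $(i,\xi)$ in the blocks of $P_i^B$, placed on axis $i$. Lift $\sigma_i$ to a signed measure $\bar\sigma_i^B$ on $\Omega^3$ by replacing each atom with the product of the three corresponding laws. For $i<L$, this measure is supported on $\{f=0\}$. The last lift $\bar\sigma_L$ does not depend on $B$, and $\int f\,d\bar\sigma_L=1$.

Let $\zeta$ give mass $K=\sum_{i<L}8\cdot2^{i/2}$ to each point of $\{f=0\}$, and put $\epsilon=1/(Kk^u)$. Let $v$ and $\theta^B$ be the cumulative tables of
$$\epsilon(\zeta-\bar\sigma_L)\qquad\text{and}\qquad\epsilon\Big(\zeta+\sum_{i<L}\bar\sigma_i^B\Big).$$
The second measure is nonnegative with mass at most one, so $\theta^B\in\mathcal M$. Also $\theta^B-v=\epsilon e^B$, where $e^B$ is the cumulative table of $\sum_{i\le L}\bar\sigma_i^B$.

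**The errors are small in mean square.** Let $F_i$ be the distribution function of the uniform law on the union of the blocks of $P_i^B$. Write the distribution function of $\pi_{i,\xi}$ as $F_i+D_{i,\xi}$.

Within a block, each label has uniform margins on any $r-1$ coordinates. So a block contributes to $D_{i,\xi}$ only at arguments inside that block. Fix $t\in\Omega^3$ and evaluate every function of level $i$ at the component of $t$ on axis $i$. Then $|D_{i,\xi}|\le2\chi_i/p_i$, where $\chi_i$ indicates that this component lies in a block of $P_i^B$.

Define
$$Q_i=\int D_{i,\xi}D_{i+1,\xi'}\,d\nu_i,\qquad S_i=\int D_{i,\xi}D_{i+1,\xi'}D_{i+2,\xi''}\,d\sigma_i .$$
By properties 3 and 4 of Lemma 2, the table of $\bar\sigma_i^B$ at $t$ equals $Q_iF_{i+2}-Q_{i+1}F_i+S_i$. Summing over $i$,
$$e^B(t)=Q_0F_2+\sum_{i=1}^LQ_i(F_{i+2}-F_{i-1})+\sum_{i=0}^LS_i .$$

Since $2^{i/2}\asymp p_i^2$, we have $|Q_i|\lesssim\chi_i\chi_{i+1}$ and $|S_i|\lesssim\chi_i\chi_{i+1}/p_i$. Levels $i+2$ and $i-1$ share an axis, and each $F_i$ interpolates its values at block corners multilinearly. So (8) gives $|F_{i+2}-F_{i-1}|\lesssim\ell^r/p_i$. As $p_0=2$, it follows that
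$$|e^B(t)|\lesssim\ell^r\sum_{i=0}^L\frac{\chi_i\chi_{i+1}}{p_i}.$$
By (8), $\mathbb E(\chi_i\chi_{i+1}\mid E_B)\lesssim(p_i/N)^2$. Minkowski's inequality yields
$$\max_t\ \mathbb E\big(e^B(t)^2\mid E_B\big)^{1/2}\lesssim\ell^{r+1}/N.\tag{9}$$

**Conclusion.** The signed measure with table $v$ gives $f$ the integral $-\epsilon$. The measure with table $T(v)$ gives it a nonnegative integral. The mass of each box $B$ is a signed sum of at most $2^u$ table entries, its corners. Applying (4) with $\theta^B$ at the corners of $B$, we obtain
$$1\le\sum_B|c_B|\mathbf 1_{E_B}\sum_{j\text{ corner of }B}\big(|e^B|_{w_j}+|e^B(j)|\big).$$

The weights are deterministic. Taking expectations and using (7) and (9) gives $1\lesssim(\sqrt\rho+1)\ell^{3r}/N$. Hence $\rho\gtrsim N^2/\ell^{6r}\asymp k^{2r}/\ell^{8r}$. ∎

## C Proofs for the Preliminary Estimator

### C.1 Proof of Theorem 5

For $a\in[N]^3$, define a table $v^a$ as follows. Its entry at $t$ is $1$ if $t_l>a_l$ for all $l$. It is $\frac12$ if $t_l=a_l$ for one $l$ and $t_l>a_l$ for the other two. All other entries are $0$.

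Let the probability measure $\mu^a$ represent $T(v^a)$. Put $E_l=A(N+1,N+1,N+1)\cap\{y_l\le a_l\}$. No point lies in all of $E_1\triangle E_2$, $E_1\triangle E_3$ and $E_2\triangle E_3$, so their $\mu^a$-probabilities sum to at most $2$. Average over $a$. After relabeling the axes, there are $a_1,a_2$ with
$$\frac1N\sum_{a_3=1}^N\mu^a(E_1\triangle E_2)\le\frac23 .$$

For $X$ in cell $i$, let $Y=(a_1+b,\ a_2+1-b,\ i+b')$, with independent $b\sim\mathrm{Bernoulli}(\frac12)$ and $b'\sim\mathrm{Bernoulli}(\frac23)$. Then $Y\in E_1\triangle E_2$ always.

The indicator of this set is $\mathbf 1_{E_1}+\mathbf 1_{E_2}-2\cdot\mathbf 1_{E_1\cap E_2}$. So for one of these three orthants, $T(v^{(a_1,a_2,i)})$ has mean absolute error at least $1/12$ over the cells $i$. Its MSE over cells is at least $1/144$.

It remains to identify the fit. For $A=A(t)$, the truth equals some $c\in\{0,\frac12,1\}$ before cell $t_3$. It equals $c/3$ on that cell and $0$ afterwards. Rounding it to $\{0,\frac12,1\}$ gives $i\mapsto v^{(a_1,a_2,i)}(t)$. This function belongs to $\mathcal F$, and differs from the truth on at most one cell, by at most $1/6$.

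By the Chernoff and Hoeffding inequalities and a union bound, two events hold with probability $1-o(1)$. Every cell contains between $n/(2N)$ and $2n/N$ observations. All $N(N+1)^3$ cell frequencies differ from their means by less than $1/12$.

On these events, the frequencies and the truth have the same rounding. That rounding uniquely minimizes the squared error in each cell, so it is $\widehat F^{\rm pre}$. Both bounds follow. ∎

### C.2 Proof of Corollary 2

In case 1, the distinct indicator vectors form a chain of length at most $n+1$. Apply the isotonic repair to their fits, and give each set the value of its indicator vector. To bound the error at $A$, choose one set for each indicator vector, with $A$ among them. These sets are nested, so Theorem 2(a) applies.

In cases 2 and 3, let $v(x)$ be the table of fits on the grid of coordinatewise order statistics. Let $T$ be the repair from Theorem 2(b) or Theorem 3, with $k=n$. Put $a_l(t)=|\{i:y_{il}\le t_l\}|$. If some $a_l(t)=0$, keep the preliminary fit, which is zero. Otherwise set $\widetilde F_{A(t)}(x)=T_{a(t)}(v(x))$.

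To bound the error at $t$, replace the $a_l(t)$-th threshold on axis $l$ by $t_l$. The thresholds remain ordered, and no indicator vector changes. The true probabilities on the new grid form an element of $\mathcal M$, so (1) applies.

In case 3, $v(x)$ equals $1$ at $(n,n)$, which forces $P_{(0,n]}(n)=1$. The output is therefore a probability measure on the grid of order statistics. ∎

## D Representative DAG structures

Let $a_j=|\{i:i\preceq j\}|$. The risk bound of Ren et al. (2026) for the constrained estimator depends on the average $\bar a_m$ of these counts. For irredundant families, clipping has price exactly $\max_j a_j$, by the unit-vector argument of Appendix A.4. The optimal price can be much smaller than both.

| DAG structure | $\bar a_m$ | Price of clipping | $\rho_{\rm inc}$ |
|---|---|---|---|
| Chain | $(m+1)/2$ | $m$ | $\log m+O(1)$ |
| Rooted tree of depth $D$ | $\le D+1$ | $D+1$ | $\le1+\min\{D,\log_2m\}$ |
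| Star with $m-1$ roots | $2-1/m$ | $m$ | $\le2$ |
| Two equal layers, complete | $m/4+1$ | $m/2+1$ | $\ge m/8$ |
| Grid $[k]^u$ | $((k+1)/2)^u$ | $m$ | $\sim\log^uk/J_u$ |

The middle three rows follow from Corollary 1. In a tree, each node puts weight one on its ancestors, either in the tree itself or in a centroid decomposition. In the star, each node puts weight one on itself and on the sink. With two layers, each of the $m^2/4$ edges forces $w_i(j)+w_j(i)\ge1$, so $\lambda(G)\ge m/4$.

Unweighted isotonic regression is not nearly optimal on every DAG. On the star, take $\theta=0$ and let $v$ run through the unit vectors of the roots. The sink always receives the value $\frac12$, so the price is at least $(m-1)/4$.
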